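# The Exact Price of Polyak's Momentum in Signum and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for Signum and Muon contain a term proportional to $\eta/(1-\beta)$, where $\eta$ is the step size and $\beta$ the momentum parameter. A recent lower bound shows that some deterioration in $\beta$ is real, but it does not match these guarantees and does not treat noise. We determine, up to absolute constants, the worst-case averaged gradient norm of both methods on smooth non-convex functions. The result covers every step size, momentum parameter and noise level, every dimension $d\ge2$, and every horizon $T\ge40/(1-\beta)$. The term $\eta/(1-\beta)$ is not tight: under noise, the critical step size for convergence is $(1-\beta)^{3/4}$. Without noise, the optimally tuned methods are worse than their momentum-free versions by a factor of exact order $(1-\beta)^{-1/2}$, which closes an open exponent gap. We also determine the best noiseless rate attainable by adaptive step sizes, for every momentum schedule, for Polyak and Nesterov updates, and in every norm of sufficiently large dimension.

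## 1 Introduction

Signum (Bernstein et al., 2018) and Muon (Jordan et al., 2024) store Polyak's exponentially weighted sum of gradients. They then move a fixed distance in the steepest direction for that sum. The usual analysis regards this buffer as an estimate of the current gradient, and pays for the lag of the estimate at every step. The resulting bound is now also used to predict how hyperparameters should scale (Shulgin et al., 2026), so it matters which of its terms describe the algorithms.

Anonymous (2027), our starting point, asks whether the unfavorable dependence of such bounds on momentum is intrinsic. For noiseless Signum and Muon, that paper places the loss from momentum between $(1-\beta)^{-1/4}$ and $(1-\beta)^{-1/2}$. It leaves open the correct exponent, the stochastic case, and Nesterov momentum. We address these questions by computing the order of the worst case itself.

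### 1.1 Summary of Our Contributions

- In Section 4, we prove matching upper and lower bounds for stochastic Signum and Muon as a function of $(\eta,\beta,\sigma,T,L,\Delta,d)$. The upper bound improves the standard one and holds in every norm. The optimal momentum exponent and the exact region of convergent hyperparameters follow.
- In Section 5, we allow the step size to be any deterministic non-negative function of the history. For every momentum schedule, with or without a Nesterov correction, we determine the optimal best-iterate rate. For fixed $\beta$ and long horizons, the factor $(1-\beta)^{-1/2}$ remains.

### 1.2 Related Work

The standard analysis originates with Cutkosky & Mehta (2020). It was developed for Signum by Sun et al. (2023), and for Muon and general norms by Pethick et al. (2025) and Shen et al. (2026).

Carmon et al. (2020) and Arjevani et al. (2023) prove lower bounds against all algorithms, which cannot detect a dependence on $\beta$. Tao et al. (2026) use a three-dimensional rotating-gradient instance to determine the complexity of Muon when $\eta$ and $\beta$ are both tuned. We describe each pair $(\eta,\beta)$ separately. The closest result is that of Anonymous (2027), recalled in Section 3.

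Several ingredients have precedents. Adding the norm of the buffer to the objective as an energy appears in Chen et al. (2024). We use a multi-step form of this idea, followed by a Landau–Kolmogorov type interpolation. Skewed noise is a known obstacle for sign methods (Karimireddy et al., 2019). Raising the objective between iterates is a device of Drori & Shamir (2020). The construction behind Section 5 is inspired by the helical trajectories of Anonymous (2027) and by the analysis of jamming in conjugate gradients by Powell (1977).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for a general norm, and $\|\cdot\|_*$ for its dual. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We set $\tau:=1/(1-\beta)$.

### 2.1 Problem Settings

The class $\mathcal F_L(\Delta)$ consists of functions with $f(0)-\inf f\le\Delta$ whose gradient is $L$-Lipschitz for $|\cdot|$. The oracle $g(x;\xi)$ is unbiased, satisfies $\mathbb E|g(x;\xi)-\nabla f(x)|^2\le\sigma^2$, and uses independent samples. We call $f$ *$\bar L$-smooth for $\|\cdot\|$* if $\|\nabla f(x)-\nabla f(y)\|_*\le\bar L\|x-y\|$.

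### 2.2 Algorithms

Let $s(m)$ satisfy $\|s(m)\|\le1$ and $\langle m,s(m)\rangle=\|m\|_*$. Starting from $x_0=0$ and $m_{-1}=0$, consider

$$m_t=\beta m_{t-1}+g(x_t;\xi_t),\qquad x_{t+1}=x_t-\eta\,s(m_t).\tag{1}$$

For **Signum** on $\mathbb R^d$, $s(m)=\operatorname{sign}(m)$ and $\|\cdot\|_*$ is the $\ell_1$-norm. For **Muon** on matrices whose smaller dimension is $d$, $s(m)=UV^\top$ comes from the compact SVD and $\|\cdot\|_*$ is the nuclear norm. For both methods put

$$\bar L:=Ld,\qquad\bar\sigma:=\sigma\sqrt d.$$

In both cases $\|\cdot\|_*\le\sqrt d\,|\cdot|$, and every $f\in\mathcal F_L(\Delta)$ is $\bar L$-smooth for $\|\cdot\|$.

### 2.3 Worst-Case Performance

Following Anonymous (2027), we study

$$\mathcal P_T(\eta,\beta):=\sup_{f,g}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|_*,$$

where the supremum is over $f\in\mathcal F_L(\Delta)$ and all oracles as above.

## 3 Momentum Dependence in Existing Bounds

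Apart from initialization terms, the standard guarantee reads

$$\mathcal P_T(\eta,\beta)\lesssim\frac{\Delta}{\eta T}+\bar\sigma\sqrt{1-\beta}+\frac{\bar L\eta}{1-\beta}.\tag{2}$$

For $\sigma=0$, tuning $\eta$ gives $\sqrt{\bar L\Delta/T}\,(1-\beta)^{-1/2}$. In the other direction, Anonymous (2027, Theorem 5.1 and Corollary 6.2) proves

$$\inf_\eta\mathcal P_T(\eta,\beta)\gtrsim\sqrt{\bar L\Delta/T}\,(1-\beta)^{-1/4}$$

for $\beta>0.64$ and $T\ge20+\tau$, using limit cycles on quadratics. Neither of these two bounds is tight in general.

## 4 Signum and Muon with a Constant Step Size

### 4.1 The Worst-Case Rate

Define

$$R:=\frac{\Delta}{\eta T}+\bar\sigma\sqrt{1-\beta}+\frac{\sqrt{\bar L\Delta/T}+\bar L\eta+\bar\sigma^{1/3}(\bar L\eta)^{2/3}}{\sqrt{1-\beta}}.$$

**Theorem 4.1.** *Let $d\ge2$, $\eta>0$, $\beta\in[0,1)$, $\sigma\ge0$ and $T\ge40/(1-\beta)$. For both Signum and Muon,*

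$$\mathcal P_T(\eta,\beta)\asymp\min\Big\{R,\ \sqrt{\bar L\Delta}+\bar L\eta T\Big\}.$$

The second entry of the minimum only records how large a gradient can become within $T$ steps. The upper bound holds in any geometry.

**Theorem 4.2.** *Let $f$ be $\bar L$-smooth for an arbitrary norm, with $f(0)-\inf f\le\Delta$. Suppose $\|\cdot\|_*\le\rho|\cdot|$, and put $\bar\sigma=\rho\sigma$. For $T\ge\tau$, the iterates (1) satisfy*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_*\lesssim\min\Big\{R,\ \sqrt{\bar L\Delta}+\bar L\eta T\Big\}.$$

Appendix A proves Theorem 4.2, and Appendix B proves the lower bound in Theorem 4.1.

To compare $R$ with (2), write $D=\Delta/(\eta T)$, $N=\bar\sigma/\sqrt\tau$ and $\lambda=\bar L\eta$. Then $R=D+N+W$, where

$$W=\sqrt{\tau\lambda D}+\sqrt\tau\,\lambda+(\tau\lambda)^{2/3}N^{1/3}\le3\tau\lambda+D+N.\tag{3}$$

The right side of (2) is $D+N+\tau\lambda$. Thus $R$ is never of larger order. It is of strictly smaller order when $\tau\to\infty$ and $\tau\lambda/(D+N)\to\infty$.

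### 4.2 Consequences for Tuning

**Corollary 4.3.** *Under the assumptions of Theorem 4.1,*

$$\inf_{\eta>0}\mathcal P_T(\eta,\beta)\asymp\min\left\{\sqrt{\frac{\bar L\Delta}{(1-\beta)T}}+\bar\sigma\sqrt{1-\beta},\ \sqrt{\bar L\Delta}\right\}.$$

*If $\sigma=0$, this order is attained by every $\eta$ between $\sqrt{(1-\beta)\Delta/(\bar LT)}$ and $\sqrt{\Delta/(\bar LT)}$.*

*Proof.* For the lower bound, keep the terms of Theorem 4.1 that do not involve $\eta$. For the upper bound, either choose $\eta$ with $D=\tau\lambda$ and use (3), or let $\eta\to0$. The last claim follows by substitution. □

The noiseless exponent is therefore $1/2$.

**Corollary 4.4.** *Fix $L,\Delta,\sigma>0$ and $d\ge2$. Let $\eta$ and $\beta$ depend on $T$, with $T\ge40/(1-\beta)$. Then $\mathcal P_T(\eta,\beta)\to0$ if and only if*

$$\beta\to1,\qquad(1-\beta)T\to\infty,\qquad\eta T\to\infty,\qquad\frac{\eta}{(1-\beta)^{3/4}}\to0.$$

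*Proof.* By Theorem 4.1, $\mathcal P_T\to0$ exactly when every term of $R$ tends to zero. Now use $\sqrt\tau\,\eta^{2/3}=(\tau^{3/4}\eta)^{2/3}$ and $\sqrt\tau\,\eta\le\tau^{3/4}\eta$. □

For example, $\eta=1-\beta=T^{-1/2}$ has worst-case rate $\Theta(T^{-1/12})$, although (2) does not show that it converges.

## 5 Adaptive Step Sizes and Momentum Schedules

We now ask whether better step sizes can remove the cost of momentum. Let $\sigma=0$, and fix any sequences $\beta_t\ge0$ and $\nu_t\in[0,2]$. With $g_t=\nabla f(x_t)$, consider

$$m_t=\beta_tm_{t-1}+g_t,\qquad x_{t+1}=x_t-\eta_t\,s(m_t+\nu_tg_t).$$

Polyak's update has $\nu_t=0$. Nesterov's update with $\beta\ge1/2$ has $\nu_t=1/\beta$. A *step-size rule* chooses $\eta_t\ge0$ as any deterministic function of the problem parameters and of $(x_k,f(x_k),g_k)_{k\le t}$. Define

$$S_{-1}=0,\qquad S_t=\beta_tS_{t-1}+1,\qquad S^*=\max_{t<T}S_t,\qquad H_T=\sum_{t<T}\frac1{S_t}.$$

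Here $1/S_t$ is the share of the newest gradient in the buffer.

**Theorem 5.1.** *For every $T\ge1$ and all such sequences,*

$$\inf_{\text{rules}}\ \sup_f\ \min_{t<T}\|\nabla f(x_t)\|_*\asymp\sqrt{\frac{\bar L\Delta}{H_T}}$$

*in each of the following cases:*

1. *Muon on $\mathcal F_L(\Delta)$ with $d\ge4$;*
2. *Signum on $\mathcal F_L(\Delta)$ with $d\ge CS^*$, where $C$ is an absolute constant;*
3. *any norm whose dimension exceeds a threshold depending only on $S^*$, over the functions that are $\bar L$-smooth for that norm and have initial gap at most $\Delta$.*

The proof is in Appendix C.

For constant $\beta\le1$, we have $1/S_t=1-\beta+\beta^{t+1}/S_t$ and $(t+1)\beta^t\le S_t\le t+1$. Hence

$$H_T\asymp(1-\beta)T+\log(T+1).$$

Once $(1-\beta)T\ge\log(T+1)$, neither adaptivity, nor Nesterov's correction, nor the best-iterate criterion improves the noiseless order in Corollary 4.3. For the schedule $\beta_t=t/(t+3)$ one finds $S_t=(t+4)/4$, so the optimal rate is only $\sqrt{\bar L\Delta/\log(T+1)}$.

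## 6 Discussion

**Momentum and batching.** The rate in Corollary 4.3 equals that of the momentum-free method run for $T/\tau$ steps with batch size $\tau$. After tuning, momentum and batching are equivalent in the worst case, up to constants.

**Convergence measures.** Without noise, inequality (6) below bounds the average of $(1-\beta)\|m_t\|_*$ by $O(\Delta/(\eta T)+\bar L\eta)$, with no dependence on $\beta$. The price of momentum comes from gradients that oscillate and cancel inside the buffer.

**Limitations.** Our constants are not optimized, so they do not replace the numerical thresholds on $\beta$ in Anonymous (2027). The lower bound in Theorem 4.1 uses noise whose law depends on the query point, as the standard assumptions permit. Theorem 5.1 does not cover randomized rules, line searches that probe additional points, or coordinate-wise preconditioners.

## 7 Conclusion

We have determined the worst-case order of Signum and Muon across their hyperparameters. The standard analysis overstates the harm done by a large step size, but its tuned dependence on momentum is exact. Without noise, that dependence persists under adaptive step sizes and in all high-dimensional norms.

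## A Proof of Theorem 4.2

### A.1 Proof Sketch

We unroll the buffer over windows shorter than its memory. One window length bounds the buffer by the available decrease of $f$. A second window length bounds the gradient by the buffer.

### A.2 The Window Identity

Write $g_t=\nabla f(x_t)$ and $s_t=s(m_t)$. Smoothness gives $\|g_0\|_*\le\sqrt{2\bar L\Delta}$ and $\|g_{t+1}-g_t\|_*\le\lambda$. This proves the bound by the second entry of the minimum. Summing the descent lemma gives

$$\frac1T\sum_{t<T}\mathbb E\langle g_t,s_t\rangle\le D+\frac\lambda2.\tag{4}$$

For an integer $1\le k\le\tau$, let $b_k=\sum_{j<k}\beta^j$. Then $b_k\ge\tau(1-e^{-k/\tau})\ge k/2$. Set $m_t=0$ for $t<0$, and let $\zeta_t$ be the oracle error. Unrolling (1) gives

$$m_t=\beta^km_{t-k}+b_kg_t+e_{t,k},\tag{5}$$

where

$$e_{t,k}=\sum_{j<k,\ j\le t}\beta^j\zeta_{t-j}+\sum_{j<k}\beta^j\big(g_{\max\{t-j,0\}}-g_t\big)-\sum_{t<j<k}\beta^jg_0.$$

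The errors $\zeta_t$ are martingale differences, so the first sum has expected dual norm at most $\bar\sigma\sqrt{b_k}$. The second has dual norm at most $b_kk\lambda$. The third has dual norm at most $b_k\|g_0\|_*$ and vanishes for $t\ge k$.

Since $k\le T$ and $\lambda D=\bar L\Delta/T$, we have $k\|g_0\|_*/T\le\sqrt{2k\lambda D}\le k\lambda+D$. Therefore

$$E_k:=\frac1{Tb_k}\sum_{t<T}\mathbb E\|e_{t,k}\|_*\lesssim D+k\lambda+\frac{\bar\sigma}{\sqrt k}.$$

### A.3 Bounding the Buffer

Let $M=\frac1{\tau T}\sum_{t<T}\mathbb E\|m_t\|_*$. Pairing (5) with $s_t$ yields

$$\|m_t\|_*\le\beta^k\|m_{t-k}\|_*+b_k\langle g_t,s_t\rangle+\|e_{t,k}\|_*.$$

Sum over $t$, and use $1-\beta^k=b_k/\tau$ and (4). This gives $M\le D+\lambda/2+E_k$.

Take $k$ to be the point of $[1,\tau]$ nearest to $(\bar\sigma/\lambda)^{2/3}$, rounded down. Then

$$M\lesssim\delta:=D+N+\lambda+\bar\sigma^{2/3}\lambda^{1/3}.\tag{6}$$

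### A.4 Bounding the Gradient

Solve (5) for $g_t$, now with a window of length $j$. We obtain

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|_*\le\frac{2\tau M}{b_j}+E_j\lesssim\frac{\tau\delta}j+j\lambda.$$

The last step uses $D\le\delta$ and $\bar\sigma/\sqrt j\le N\tau/j$.

Take $j=\lfloor\min\{\tau,\sqrt{\tau\delta/\lambda}\}\rfloor$, which is at least $1$ because $\delta\ge\lambda$. The bound becomes $\delta+\sqrt{\tau\lambda\delta}$.

Put $Q=\sqrt\tau\,\bar\sigma^{1/3}\lambda^{2/3}$. On expanding the bound, the only terms that do not appear in $R$ are

$$\lambda\le\sqrt\tau\lambda,\qquad\bar\sigma^{2/3}\lambda^{1/3}=N^{1/2}Q^{1/2},\qquad\sqrt{\tau\lambda N}=N^{1/4}Q^{3/4}.$$

Each of them is at most $R$. □

## B Proof of the Lower Bound in Theorem 4.1

### B.1 Proof Sketch

The first two terms of $R$ come from one-dimensional examples. The other three come from a corrugated slope, on which gradients of size $A$ cost only $O(A^2/\tau)$ in function value per step.

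There are three ways to pay for this slope. We can spend the initial gap, raise the function between iterates, or make the noise drive the method uphill. The last mechanism resembles Szilard's engine: a random kick pushes the method up one of two walls, and the two routes then merge at the new height.

### B.2 Interpolation Conditions

We use Theorem 7 of Drori & Shamir (2020), restated as Propositions C.1 and C.2 in Anonymous (2027). Suppose finitely many triples $(x_i,g_i,F_i)$ satisfy, for all $i,j$,

$$F_i-F_j-\langle g_j,x_i-x_j\rangle\ge\frac{|g_i-g_j|^2}{4L_0}+\frac{\langle g_i-g_j,x_i-x_j\rangle}2-\frac{L_0}4|x_i-x_j|^2.$$

Then some $L_0$-smooth function interpolates them and has infimum $\min_i\big(F_i-|g_i|^2/(2L_0)\big)$. Taking $L_0=8K$ gives the following.

**Lemma B.1.** *Let $K\ge1$, and suppose that all pairs satisfy*

$$|g_i-g_j|\le K|x_i-x_j|,\qquad|F_i-F_j-\langle g_j,x_i-x_j\rangle|\le K|x_i-x_j|^2.\tag{7}$$

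*Then the data have an $8K$-smooth interpolant whose infimum is at least $\min_i(F_i-|g_i|^2/4)$.*

**Remark B.2.** Suppose (7) holds for consecutive points of a polygonal path of length $\Lambda$. Summing along the path shows that it holds for the endpoints, with $|x_i-x_j|$ on the right replaced by $\Lambda$. Thus, if every pair is joined by a path of length $\lesssim|x_i-x_j|$, it suffices to check (7) on edges.

### B.3 Reductions

For Muon, let the function depend only on the diagonal of the matrix, and use diagonal noise. Muon then performs Signum on the diagonal, as in Proposition 6.1 of Anonymous (2027).

For Signum, take $d'=\lfloor d/2\rfloor$ independent copies of a two-dimensional instance with gap $\Delta/d'$ and variance $\sigma^2/d'$. Summing their bounds replaces $(L,\sigma)$ by $(d'L,\sqrt{d'}\sigma)$ in every term. It therefore suffices to treat Signum in dimension at most two, with $L,\sigma$ in place of $\bar L,\bar\sigma$.

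Replacing $f$ by $f(\eta x)/(L\eta^2)$, we may assume $L=\eta=1$. Dividing the function and the oracle by a constant does not change the trajectory. So instances with smoothness $O(1)$, gap $O(\Delta)$ and variance $O(\sigma^2)$ are enough.

Let $B=\sqrt\Delta+T$. By (3), it remains to prove lower bounds of order

$$\min\{D,B\},\quad\min\{N,B\},\quad\min\{\sqrt{\tau\Delta/T},\tau\},\quad\sqrt\tau,\quad\sqrt{\tau\min\{\sigma^{2/3},\tau\}}.\tag{8}$$

### B.4 The First Two Terms

Let $G=\min\{\Delta/T,\sqrt\Delta\}$, and let $f'(x)$ be $x+T+G$ clipped to $[0,G]$. The gap is at most $GT+G^2/2\le2\Delta$, and every iterate has gradient $G$. Considering $T\le\sqrt\Delta$ and $T>\sqrt\Delta$ separately shows that $G\ge\frac12\min\{D,B\}$.

For the second term, let $p=1/(100\tau)$ and $G=\sigma\sqrt p/2=N/20$. Let $f'(x)$ be $x+\sqrt\Delta$ clipped to $[-G,G]$, so that the gap is at most $\Delta$. The oracle returns

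$$-G+\xi\,\frac{f'(x)+G}p,\qquad\xi\sim\text{Bernoulli}(p).$$

It is unbiased with variance at most $\sigma^2$, and

$$m_t\le G\sum_{j\le t}\beta^j\big(2\xi_{t-j}/p-1\big).$$

Put $n=\lceil4\tau\rceil$. If $m_t\ge0$, then either one of the last $n$ samples equals $1$, or

$$\frac2p\sum_{n\le j\le t}\beta^j\xi_{t-j}\ge\sum_{j\le t}\beta^j.$$

A union bound and Markov's inequality give $\mathbb P(m_t\ge0)\le np+2\beta^n\le1/10$.

Hence the non-negative variable $t-x_t$ has mean at most $t/5$, and $x_t\ge t/2$ with probability at least $3/5$. It follows that $\mathbb E|f'(x_t)|\ge\frac35\min\{G,\sqrt\Delta+t/2\}$. Averaging over $t$ gives the second term of (8).

### B.5 The Corrugated Slope

Let $\mathbf a=(1,1)$ and $\mathbf b=(1,-1)$. Write $[p,q]$ for the point $-p\mathbf a-q\mathbf b$. A buffer with sign vector $\pm\mathbf a$ changes $p$ by $\pm1$, and one with sign vector $\pm\mathbf b$ changes $q$ by $\pm1$.

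For an integer $1\le A\le\tau$, define

$$\mu_t=A^2\Big(1-\cos\frac{t+1}A\Big),\qquad\gamma_t=\mu_t-\beta\mu_{t-1}=\mu_t-\mu_{t-1}+\frac{\mu_{t-1}}\tau.$$

The *slope starting at $[p,0]$* consists of the points $[p+t,0]$ for $0\le t\le T$. Their gradients are $\gamma_t\mathbf a$, and their values obey $F_{t+1}=F_t-2\gamma_t$.

**Lemma B.3.** *The slope has the following properties.*

1. *If Signum enters it with a buffer whose entries exceed $-\min_{0\le t\le T}\mu_t$, then Signum follows it. This minimum is positive.*
2. *We have $|\gamma_0|\le1$ and $|\gamma_{t+1}-\gamma_t|\le2$.*
3. *We have $F_t-|\gamma_t\mathbf a|^2/4\ge F_0-13A^2T/\tau$.*
4. *For $n\ge2A$, we have $\sum_{t<n}|\gamma_t|\ge An/9$.*

*Proof.* We have $\mu_{-1}=0$, and $\mu_t>0$ for $t\ge0$ because $\pi$ is irrational. The gradients of the slope contribute $\mu_t\mathbf a$ to the buffer. This proves item 1.

The first differences of $\mu$ are at most $A$ in absolute value, and its second differences are at most $1$. This proves item 2.

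Item 3 follows from $|\gamma_t|\le3A$ and $\sum_{t<n}\gamma_t\le2A^2(1+n/\tau)$.

For item 4, put $\theta_t=(t+\frac12)/A$. Then $\gamma_t\ge2A^2\sin\frac1{2A}\sin\theta_t$, so

$$|\gamma_t|\ge0.95A\max\{\sin\theta_t,0\}\ge0.95A\,\frac{\sin\theta_t+\sin^2\theta_t}2.$$

The sum $\sum_{t<n}\sin\theta_t$ is a positive multiple of $\mu_{n-1}$. Also,

$$\sum_{t<n}\sin^2\theta_t=\frac n2-\frac{\sin(2n/A)}{4\sin(1/A)}\ge\frac{n-A}2\ge\frac n4.\qquad\square$$

**The fourth term.** Let $n=\lceil T/2\rceil$. At $[t,0]$ with $0\le t<n$, prescribe the gradient $\min\{1,\sqrt\Delta\}\mathbf a$ and the value $26t$. At $[n,0]$, start a slope with $A=\lfloor\sqrt\tau\rfloor$ and initial value $26n$.

Condition (7) holds on edges with an absolute constant. By Lemmas B.1 and B.3, there is an $O(1)$-smooth interpolant with gap at most $\Delta$. Signum follows these points, and its averaged gradient norm is $\gtrsim\sqrt\tau$.

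**The third term.** Let $A=\lfloor\min\{\sqrt{\tau\Delta/T},\tau\}\rfloor$. If $A=0$, the fourth term is larger. Otherwise, a slope starting at the origin has gap at most $13\Delta$ and averaged gradient norm $\gtrsim A$.

### B.6 The Noise-Driven Ascent

It remains to prove the fifth term. Let $k=\lfloor\min\{\sigma^{2/3},\tau\}\rfloor$. If $k<100$, the fourth term suffices, so assume $k\ge100$. Then $\beta^{2k}\ge1/16$. Set

$$n=\Big\lfloor\frac T{40k}\Big\rfloor\ge\frac T{80k},\qquad A=\Big\lfloor\frac{\sqrt{k\tau}}{100}\Big\rfloor\ge1.$$

**Points.** Let $P_i=[4ki,0]$. Cell $i$, for $0\le i<n$, consists of the point $P_i'=[4ki+1,0]$ and the two routes

$$P_i\to[4ki,\pm2k]\to[4ki+2k,\pm2k]\to[4ki+2k,0]\to P_{i+1}.$$

Each arrow stands for $2k$ lattice moves. A slope with parameter $A$ starts at $P_n$.

**Main gradients and values.** Put $c_j=\min\{j,2k-j\}$, so that $\sum_{j=1}^{2k-1}c_j=k^2$. Let

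$$h=2\sum_{j=1}^{2k}\beta^jc_j\ge k^2/8.$$

At $[4ki,\pm j]$ with $1\le j\le2k$, the main gradient is $\mp\beta^jc_j\mathbf b$ and the value is $ih+2\sum_{l=1}^j\beta^lc_l$. Elsewhere in the cell the main gradient is zero. The value is $ih$ at $P_i$ and $P_i'$, and $(i+1)h$ on the rest of the routes. The slope has initial value $nh$.

**Steering gradients.** Let $\iota_l=\iota(3\tau)^l$, where $\iota>0$ is so small that

$$\sum_{l<8kn}\iota_l<\min\{1/16,\sqrt\Delta,\mu_0,\dots,\mu_T\}.$$

Add $\iota_{8ki}\mathbf a$ to the gradient at $P_i$, and add $-\iota_{8ki}\mathbf a$ at $P_i'$. At the $j$-th point $x$ of either route, for $1\le j<8k$, add $\iota_{8ki+j}(x-x^+)$, where $x^+$ is the next point of the route.

**Oracle.** At each $P_i$ with $i<n$, the oracle adds a kick $k^2\mathbf b$ or $-k^2\mathbf b$, each with probability $1/(2k)$. It is exact otherwise. Its variance is at most $2k^3\le2\sigma^2$.

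**Trajectory.** Split the buffer into a steering part and a main part, the latter including the kicks.

We have $\sum_{l'<l}\iota_{l'}\le\iota_l/(2\tau)$. After $r$ alternating visits to $P_i$ and $P_i'$, these two points contribute

$$(-1)^{r-1}\,\frac{1-(-\beta)^r}{1+\beta}\,\iota_{8ki}\mathbf a$$

to the buffer, and the fraction lies in $[1/\tau,1]$. Every other point is visited at most once. So the steering part always has the sign vector of the latest steering gradient.

Suppose Signum reaches $P_i$ with zero main part. It alternates between $P_i$ and $P_i'$ until a kick occurs. At the $j$-th point after the kick, the main part is

$$\pm\beta^j(k^2-c_1-\dots-c_j)\mathbf b.$$

This dominates the steering part for $0\le j\le2k-2$, and the main part is zero from $j=2k-1$ on. Signum therefore follows one of the routes and reaches $P_{i+1}$ with zero main part.

The expected time per cell is at most $2k+8k$. By Markov's inequality, Signum reaches $P_n$ by time $T/2$ with probability at least $1/2$. It then follows the slope. By Lemma B.3, its expected averaged gradient norm is $\gtrsim A\gtrsim\sqrt{k\tau}$.

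**Smoothness.** Since $|\beta^{j+1}c_{j+1}-\beta^jc_j|\le1+k/\tau\le2$, condition (7) holds on every edge with an absolute constant.

The routes and the slope are unions of segments parallel to $\mathbf a$ or $\mathbf b$. Two such segments either meet or are at least $2k$ apart. Each cell advances the first label by $4k$ and has length $O(k)$. Each $P_i'$ is one edge from $P_i$. Consequently, any two data points are joined by a path whose length is comparable to their distance. Remark B.2 and Lemma B.1 give an $O(1)$-smooth interpolant.

**Gap.** At $[4ki,\pm j]$, we have $F\ge\beta^jc_j^2$ and $|g|^2/4\le\beta^{2j}c_j^2+\Delta$. At the other points of the cells, $F\ge0$ and $|g|^2/4\le\Delta$. On the slope,

$$F-\frac{|g|^2}4\ge nh-\frac{13A^2T}\tau\ge\frac{kT}{640}-\frac{13kT}{10^4}\ge0.$$

The gap is therefore at most $\Delta$. This establishes the last term of (8), and with it Theorem 4.1. □

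## C Proof of Theorem 5.1

### C.1 Proof Sketch

The upper bound waits until the buffer agrees with the gradient. For the lower bound, an adversary in $\mathbb R^3$ turns a unit gradient away from the buffer whenever the method moves. The function then decreases only as fast as the buffer realigns. An upward tilt keeps the path from returning to itself, which makes the answers interpolable.

### C.2 Upper Bound

Let $\bar m_t=m_t/S_t$, so that $\bar m_t-g_t=(1-1/S_t)(\bar m_{t-1}-g_t)$. Choose $\eta_t=\|g_t\|_*/(2\bar L)$ if $\|\bar m_t-g_t\|_*\le\|g_t\|_*/4$, and $\eta_t=0$ otherwise. This rule moves at $t=0$.

At a move, $(m_t+\nu_tg_t)/(S_t+\nu_t)$ is within $\|g_t\|_*/4$ of $g_t$. Hence $\langle g_t,s(m_t+\nu_tg_t)\rangle\ge\|g_t\|_*/2$, and $f$ falls by at least $\|g_t\|_*^2/(8\bar L)$.

Suppose $\epsilon=\min_{t<T}\|g_t\|_*>0$. Consider a move at time $t$, with $G=\|g_t\|_*$, followed by waits at times $t+1,\dots,t'<T$. The gradient is a fixed vector $g$ during the waits, so

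$$\frac{\|g\|_*}4<\exp\Big(-\sum_{t<k\le t'}\frac1{S_k}\Big)\Big(\frac54G+\|g\|_*\Big).$$

Thus a move and its waits contribute at most $1+\log(9G/\epsilon)\le4G^2/\epsilon^2$ to $H_T$. Summing over the moves gives $H_T\le32\bar L\Delta/\epsilon^2$.

### C.3 A Three-Dimensional Adversary

Put $\phi=1/(500\sqrt{S^*})$. Let $u_t$ and $v_t$ be the Euclidean normalizations of $m_t$ and $m_t+\nu_tg_t$.

**Proposition C.1.** *Consider a deterministic method on $\mathbb R^3$ with $x_{t+1}=x_t-h_tp_t$, where $h_t\ge0$, $|p_t|=1$ and $|p_t-v_t|\le\phi$. There is an $O(1)$-smooth function $F$ with gap $O(H_T)$ such that $|\nabla F(x_t)|=1$ for all $t<T$.*

Write $z(v)=\langle v,e_3\rangle$ for the *height* of $v$, and let $\alpha=\arcsin(\sqrt2\phi)\le3\phi$. Call a pair $(u,g)$ of unit vectors *admissible with angle $\vartheta\in[0,\pi/2-\alpha]$* if both have height at least $\phi$ and

$$g=u\cos\vartheta+n\sin\vartheta,\qquad z(u)^2+z(n)^2\le\tfrac12,$$

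for some unit vector $n\perp u$. The last inequality depends only on the plane spanned by $u$ and $n$.

**Lemma C.2.** *Let $(u,g)$ be admissible with angle $\vartheta$, and let $h\ge0$. There is $g'$ with $|g'-g|\le4h$ such that $(u,g')$ is admissible with angle $\vartheta'=\min\{\vartheta+h,\pi/2-\alpha\}$. If $z(u)\le1/4$, then also $z(g')\ge\min\{z(g)+h/2,\,1/2\}$.*

*Proof.* Write $z(u)=\sin\omega/\sqrt2$ with $\omega\in[\alpha,\pi/2]$. The vector $\tilde g=u\cos\vartheta'+n\sin\vartheta'$ is within $h$ of $g$.

Rotate $n$ about $u$ so that its height increases, up to $\cos\omega/\sqrt2$. The unit tangent $n'$ of this rotation satisfies $z(n')^2=1-z(u)^2-z(n)^2\ge1/2$. So $\tilde g$ gains height at rate at least $1/\sqrt2$ per unit length, up to the height

$$c=\sin(\omega+\vartheta')/\sqrt2\ge\phi.$$

Stop at height $\min\{z(g)+h,c\}$, and call the result $g'$. The gain is between $0$ and $2h$, so $|g'-g|\le h+2\sqrt2h\le4h$.

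If $z(u)\le1/4$, then $\omega+\vartheta'\le3\pi/4$. When $\omega+\vartheta'\ge\pi/4$, we have $c\ge1/2$. Otherwise $\vartheta'=\vartheta+h$, and $c\ge\sin(\omega+\vartheta)/\sqrt2+h/2\ge z(g)+h/2$. □

**Construction.** Start with $F_0=0$ and a unit vector $g_0$ of height $1/2$. After step $t$, obtain $g_{t+1}$ by applying Lemma C.2 to $(u_t,g_t)$ and $h_t$. Denote the two angles by $\vartheta_t$ and $\vartheta_t'$.

Admissibility is preserved by the buffer update. Indeed, $u_t=q_tu_{t-1}+r_tg_t$ with $q_t=\beta_t|m_{t-1}|/|m_t|$ and $r_t=1/|m_t|$. Thus $u_t$ lies on the arc from $u_{t-1}$ to $g_t$, and

$$q_t^2+r_t^2\le1\le q_t+r_t,\qquad\sin\vartheta_t=q_t\sin\vartheta'_{t-1},\qquad\phi^2\le1/S_t\le r_t.\tag{9}$$

Let $\kappa_t=\langle g_t,p_t\rangle\ge\sin\alpha-\phi\ge0$. Define the function values by

$$F_{t+1}=F_t-w_t,\qquad w_t=\max_{0\le y\le h_t}\big(y\kappa_t-y^2/2\big).$$

Then $0\le w_t\le\min\{h_t\kappa_t,\kappa_t^2/2\}$ and $|w_t-h_t\kappa_t|\le h_t^2/2$. In particular, consecutive iterates satisfy (7) with $K=5$.

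### C.4 Total Decrease

Let $\psi=\pi/2-\alpha-\vartheta_t$. Since $|v_t-u_t|\le4r_t$, we have $\kappa_t\le\psi+4(\phi+r_t)$.

If $\psi\le4(\phi+r_t)$, then $w_t\le64(\phi^2+r_t^2)$. Otherwise $\kappa_t\le2\psi$, so $w_t\le2\psi y$ with $y=\min\{h_t,\psi\}$. Moreover,

$$\sin\vartheta_t'-\sin\vartheta_t=\int_{\psi-y}^\psi\sin(\theta+\alpha)\,d\theta\ge\frac{\psi y}\pi.$$

In both cases, $w_t\le7(\sin\vartheta_t'-\sin\vartheta_t)+64(\phi^2+r_t^2)$.

Sum this over an interval $I$ of steps, using (9) and $r_t^2\le2(1-q_t)$. We obtain

$$\sum_Iw_t\le7+135\sum_I(1-q_t)+64\sum_I\frac1{S_t}\le7+199\sum_Ir_t.\tag{10}$$

Next put $\rho_t=|m_t|/S_t\in[1/S_t,1]$, so that $\rho_0=1$ and $q_t=(1-1/S_t)\rho_{t-1}/\rho_t$. For $t\ge1$,

$$1-q_t\le\frac4{S_t}+\log\frac{\rho_t}{\rho_{t-1}}.$$

When $S_t\ge2$, this follows from $1-q_t\le-\log q_t$. When $S_t<2$, the right side exceeds $2-\log2>1$.

The logarithms telescope, so $\sum_{t<T}(1-q_t)\le4H_T$. The first inequality of (10) now gives

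$$F_t\ge-611H_T\qquad(t\le T).\tag{11}$$

### C.5 Interpolation

For $s\le t$, let

$$\Lambda(s,t)=\sum_{s\le k<t}h_k,\qquad Z(s,t)=\sum_{s\le k<t}h_kz(p_k)\le|x_t-x_s|.$$

Every $z(p_k)$ is non-negative, because $z(v_k)\ge\phi$. Call step $k$ *steep* if $z(u_k)>1/4$. Since $|m_k|\ge1$ and $\nu_k\le2$, a steep step has $z(v_k)\ge1/12$ and $z(p_k)\ge1/16$.

**Lemma C.3.** *Let $\delta_0=1/12000$. If $Z(s,t)\le\delta_0$, then $\Lambda(s,t)\le408|x_t-x_s|$ and $F_s-F_t\le460$.*

*Proof.* The steep steps in $[s,t)$ have total length at most $16\delta_0$. Each lowers the height of the gradient by at most $4h_k$. Applying Lemma C.2 to the other steps, induction gives

$$z(g_k)\ge\tfrac12\min\{\Lambda(s,k),1\}-\tfrac92\cdot16\delta_0\qquad(s\le k\le t).\tag{12}$$

Let $b=u_s+g_s+100e_3$, so that $\langle b,u_s\rangle\ge1$ and $|b|\le102$. If $\Lambda(s,k)\le1/16$, then $|g_k-g_s|\le1/4$. Otherwise $z(g_k)\ge1/40$ by (12). In either case, $\langle b,g_k\rangle\ge1/2$.

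Each $v_k$ is a non-negative combination of $u_s,g_s,\dots,g_k$ whose coefficients sum to at least $1$. Hence $\langle b,p_k\rangle\ge1/2-102\phi\ge1/4$. Summing over $k$ with weights $h_k$ proves the first claim.

For the second claim, recall that $w_k\le\min\{h_k,1/2\}$. The steps with $\Lambda(s,k)<1$ contribute at most $3/2$ to $F_s-F_t$, and the steep steps contribute at most $16\delta_0$.

Once $\Lambda(s,k)\ge1$, (12) gives $z(g_k)\ge0.49$. From then on, a steep step is followed only by steep steps. The remaining steps therefore form an interval $I$. If $k-1$ and $k$ both lie in $I$, then

$$z(u_k)\ge(1-r_k)z(u_{k-1})+0.49r_k\ge z(u_{k-1})+r_k/5.$$

Since $z(u_k)\le1/4$ on $I$, we get $\sum_Ir_k\le9/4$. By (10), $I$ contributes at most $455$. □

*Proof of Proposition C.1.* If $Z(s,t)\le\delta_0$, Lemma C.3 and Remark B.2 give (7) with an absolute constant.

Otherwise $|x_t-x_s|>\delta_0$. Split $[s,t)$ greedily into blocks, closing a block as soon as its value of $Z$ exceeds $\delta_0$. Each block lowers $F$ by at most $461$, so

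$$0\le F_s-F_t\le461\big(1+Z(s,t)/\delta_0\big)\lesssim|x_t-x_s|.$$

The gradients are unit vectors and the distance exceeds $\delta_0$, so (7) again holds with an absolute constant. Lemma B.1 and (11) provide $F$. The method is deterministic, so its run on $F$ reproduces the constructed trajectory. □

### C.6 Completion of the Proof

Let $J$ be a linear map from $\mathbb R^3$ into the space of gradients, and put $f(x)=F(J^\top x)$. The gradients and buffers for $f$ are the images under $J$ of those for $F$. The point $J^\top x_t$ moves along $-J^\top s\big(J(m_t+\nu_tg_t)\big)$. The history seen by the rule is determined by the three-dimensional history.

Proposition C.1 therefore applies whenever the normalization of $J^\top s(Jv)$ is within $\phi$ of $v/|v|$ for every $v\ne0$. We check this below for unit $v$; the same arguments apply to its positive multiples.

**Muon.** Let $Q(v)$ be the $4\times4$ matrix of left multiplication by the pure quaternion $v$, so that $Q(v)^\top Q(v)=|v|^2I$. With $k=\lfloor d/4\rfloor$, let $Jv$ have $k$ diagonal blocks $Q(v)/\sqrt{4k}$ and zeros elsewhere. Then $J$ is a Euclidean isometry, $s(Jv)=\sqrt{4k}\,Jv$, and $\|Jv\|_*=\sqrt{4k}\gtrsim\sqrt d$.

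**Signum.** The unit sphere of $\mathbb R^3$ can be partitioned into $d$ cells of equal area and diameter at most $\varrho\lesssim d^{-1/2}$ (Rakhmanov et al., 1994). Pick $a_i$ in the $i$-th cell, and let $J$ have rows $a_i^\top/\sqrt d$. Its operator norm is at most $1$.

For $a$ uniform on the sphere, $\mathbb E[a\operatorname{sign}\langle a,v\rangle]=v/2$. Replacing $a$ by the representative of its cell can change the sign only if $|\langle a,v\rangle|\le\varrho$, an event of probability at most $\varrho$. Hence

$$\big|d^{-1/2}J^\top\operatorname{sign}(Jv)-v/2\big|\le3\varrho.$$

For $d\ge CS^*$, the normalized direction is within $12\varrho\le\phi$ of $v$. Pairing the last display with $v$ also gives $\|Jv\|_1\gtrsim\sqrt d$.

**General norms.** By Dvoretzky's theorem (1961), in dimension above a threshold depending only on $\phi$, there is $J$ with

$$|v|\le\|Jv\|_*\le(1+\phi^2/2)|v|\qquad(v\in\mathbb R^3).$$

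For unit $v$, the vector $y=J^\top s(Jv)$ satisfies $\langle v,y\rangle\ge1$ and $|y|\le1+\phi^2/2$. Therefore $\big|y/|y|-v\big|\le\phi$. The function $f$ is $O(1)$-smooth for $\|\cdot\|$, and its gradients at the iterates have dual norm at least $1$.

In all three cases, rescale $f$ to $c_1f(c_2x)$ so that it meets the prescribed smoothness and gap. The constants $c_1,c_2$ depend only on the problem parameters, so a rule for the rescaled problem is also a rule for the original one. Every iterate then satisfies $\|\nabla f(x_t)\|_*\gtrsim\sqrt{\bar L\Delta/H_T}$. □
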